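\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ker}{\mathcal{N}(\Phi)}
\newcommand{\pf}[1]{\vspace{2mm}\noindent\textbf{Proof of #1}\\}

\begin{document}

\title{Limits of Exact Sparse Recovery via Matrix-Dependent Sign-Invariant Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $a\geq4/3$, the RIC (restricted isometry constant) bound $\delta_{ak}<\sqrt{(a-1)/a}$ is sharp for recovering all $k$-sparse signals by $\ell_1$ minimization. The standard counterexamples, however, are repaired by weights computed from the measurement matrix. We ask how far such tailoring can go. We allow any convex penalty that is invariant under sign changes of the coordinates; it may depend on the matrix in any way, but not on the measurement vector. The answer changes at
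$$a_0=\frac{5+2\sqrt7}{6}\approx1.715.$$
For $a\geq a_0$, $\varepsilon>0$ and all large $k$, we construct one matrix with $\delta_{ak}<\sqrt{(a-1)/a}+\varepsilon$ on which each such penalty fails to recover some $k$-sparse signal. In particular, none of them improves $\delta_{2k}<1/\sqrt2$ by a constant. For $4/3<a<a_0$ we prove the opposite. There is an $\eta(a)>0$ such that, for all large $k$ and every matrix with $\delta_{ak}\leq\sqrt{(a-1)/a}+\eta(a)$, some maximum of weighted $\ell_1$ norms recovers all $k$-sparse signals. This second result asserts existence only and gives no efficient algorithm.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} tasks in signal processing, imaging and statistics call for a sparse vector to be reconstructed from fewer linear measurements than it has entries. Compressed sensing \cite{CT,D,FR} studies when this is possible. Given $\Phi\in\R^{m\times n}$ with $m<n$ and $b\in\R^m$, the ideal model is the \emph{$\ell_0$ minimization}
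\begin{equation}\label{l0}\min~\|x\|_0,\quad\textup{s.t.}~\Phi x=b,\end{equation}
and its usual convex substitute is the \emph{$\ell_1$ minimization}
\begin{equation}\label{l1}\min~\|x\|_1,\quad\textup{s.t.}~\Phi x=b.\end{equation}

Weights are often inserted into (\ref{l1}) to express prior knowledge of the signal \cite{FMSY}. Zhou, Xiu, Wang and Kong \cite{ZXWK} obtain them from the matrix instead. An optimization problem over the null space $\Ker$ selects $k$ coordinates and a number $\gamma\in(0,1]$. These coordinates receive weight $\gamma$, the others receive weight $1$, and the objective becomes $\|\omega\circ x\|_1=\sum_i\omega_i|x_i|$. Juditsky and Nemirovski \cite[Sec.~4.4]{JN} had also considered fitting weights to the matrix. To find the limits of this idea, we study the wider model
\begin{equation}\label{lR}\min~R(x),\quad\textup{s.t.}~\Phi x=b,\end{equation}
where $R$ may depend on $\Phi$ and on the sparsity $k$, but not on $b$.

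\begin{Definition}
A \emph{sign-invariant convex penalty} is a convex function $R:\R^n\to\R$ with $R(x)=R(|x|)$ for all $x$, where $|x|$ is taken entrywise. It \emph{recovers} $x$ if $x$ is the unique solution of $(\ref{lR})$ with $b=\Phi x$.
\end{Definition}

This class contains the weighted $\ell_1$ norms and their maxima, the group norms, the norms built from submodular functions \cite{Bach}, and the trace Lasso $\|\Phi\,\mathrm{Diag}(x)\|_*$ of \cite{GOB}. We measure its power by the \emph{Restricted Isometry Property} (RIP) of \cite{CT}.

\begin{Definition}[RIP]
The constant $\delta_s$ of $\Phi$ is the least $\delta\geq0$ such that
$$(1-\delta)\|x\|_2^2\leq\|\Phi x\|_2^2\leq(1+\delta)\|x\|_2^2$$
whenever $\|x\|_0\leq s$. We write $\delta_{ak}$ for $\delta_{\lceil ak\rceil}$.
\end{Definition}

For model (\ref{l1}) the best bounds are known. Put
$$\delta^*(a)=\begin{cases}a/(4-a),&0<a\leq4/3,\\ \sqrt{(a-1)/a},&a\geq4/3.\end{cases}$$
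If $ak\geq2$ and $\delta_{ak}<\delta^*(a)$, then the $\ell_1$ norm recovers all $k$-sparse vectors. This is due to Cai and Zhang \cite{CZ} for $a\geq4/3$ and to Zhang and Li \cite{ZL} for $a<4/3$. Examples of Davies and Gribonval \cite{DG} for $a=2$, and of \cite{CZ} for all $a$, show that no larger constant works for large $k$. The same threshold has recently been established for the Lasso \cite{RZ}. For the weighted model, \cite{ZXWK} gives the bound
\begin{equation}\label{src}\delta_{ak}<\sqrt{\frac{a-1}{a-1+\gamma^2}},\end{equation}
in which the admissible values of $\gamma$ depend on $\Phi$.

The closest work on general penalties is by Traonmilin, Gribonval and Vaiter \cite{TGV}, following \cite{TV}. They prove that the $\ell_1$ norm is optimal among coercive convex penalties for criteria based on necessary and on sufficient RIP conditions. In their setting the penalty is fixed first and the matrix is chosen afterwards. In \cite{ZXWK} and in this paper the order is reversed, and this matters.

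\begin{Example}
The counterexamples of \emph{\cite{DG,CZ}} for $a>4/3$ have a null space spanned by a single vector $h$ with more than $2k$ nonzero entries. Take $\omega_i=1/|h_i|$ on the support of $h$ and $\omega_i=1$ elsewhere. Then $\|\omega\circ h_S\|_1<\|\omega\circ h_{S^C}\|_1$ whenever $|S|\leq k$. Hence this weighted norm recovers every $k$-sparse vector.
\end{Example}

Here $h_S$ agrees with $h$ on $S$ and vanishes elsewhere, and $S^C$ is the complement of $S$. We write $\one_S$ for the indicator vector of $S$. The quantity we study is the following.

\begin{Definition}
Let $\Delta(a)$ be the supremum of all $\delta$ with this property: for every sufficiently large $k$ and every real matrix with $\delta_{ak}<\delta$, some sign-invariant convex penalty recovers all $k$-sparse vectors.
\end{Definition}

Clearly $\Delta(a)\geq\delta^*(a)$. With $a_0=(5+2\sqrt7)/6$, our contributions are as follows.
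\begin{itemize}
\item We construct null spaces on which all sign-invariant convex penalties fail (Theorem \ref{thm:fail}).
\item For $a\geq a_0$ we realize these null spaces by matrices whose RIC tends to $\delta^*(a)$ as $k\to\infty$ (Theorem \ref{thm:neg}). Thus $\Delta(a)=\delta^*(a)$, and in particular $\Delta(2)=1/\sqrt2$.
\item We show that $a_0$ cannot be lowered: $\Delta(a)>\delta^*(a)$ for every $a\in(4/3,a_0)$ (Theorem \ref{thm:pos}).
\end{itemize}

Section II constructs the null spaces and Section III bounds their RIC. Section IV treats the orders below $a_0$. Section V concludes, and the proofs are collected in the last section.

\section{Null Spaces with an Exchange Property}

A penalty can neutralize a bad null vector by discounting the set where that vector is large. To prevent this, we use a family of such sets that is closed under exchanging one piece at a time.

\begin{Definition}
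A \emph{$(K,M)$-exchange system} consists of a finite set $V$ and a finite nonempty family $(P_e,Q_e)_{e\in\mathcal E}$ of pairs of disjoint subsets of $V$, with $|P_e|=K$ and $|Q_e|=M$, such that:

\emph{(E1)} for all $e$, $v\in P_e$ and $v'\in Q_e$, there is an $e'$ with $P_{e'}=(P_e\setminus\{v\})\cup\{v'\}$;

\emph{(E2)} $|P_e\cap Q_{e'}|\leq1$ for all $e,e'$, and $|Q_e\cap Q_{e'}|\leq1$ for all $e\neq e'$.
\end{Definition}

Property (E1) will defeat the penalty, and (E2) will keep the RIC small. We obtain both from cosets in a finite version of the algebra that Milnor used for link groups \cite{Mil}.

\begin{Lemma}\label{lem:sys}
A $(K,M)$-exchange system exists for every $K\geq1$ and every prime $M$.
\end{Lemma}

Fix such a system, a number $r\in(0,1)$ and an integer $L\geq1$. Index the coordinates of $\R^n$ by triples
$$(v,\xi,l)\in V\times\{-1,1\}^{\mathcal E}\times\{1,\dots,L\}.$$
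Each $v\in V$ then carries a block of $B=2^{|\mathcal E|}L$ coordinates. Let $S_e$ be the union of the blocks of $P_e$, so that $|S_e|=KB$. Define $h^e\in\R^n$ by
\begin{equation}\label{he}
h^e(v,\xi,l)=\begin{cases}\xi_e,&v\in P_e,\\ r\xi_e,&v\in Q_e,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
These vectors are pairwise orthogonal, and $\|h^e\|_2^2=B(K+r^2M)$.

\begin{Theorem}\label{thm:fail}
Suppose that $rM<K$ and that $\Ker$ contains every $h^e$. Then for every sign-invariant convex penalty $R$ there are a $KB$-sparse $x$ and a vector $z\neq x$ with $\Phi z=\Phi x$ and $R(z)\leq R(x)$. If $R$ is a norm, then $R(z)<R(x)$.
\end{Theorem}

\section{Restricted Isometry Property}

For $a>4/3$ we use the constants
$$r=\frac1{\delta^*(a)}-1\in(0,1),\qquad\lambda=\frac{2\delta^*(a)}{1+\delta^*(a)}=\frac2{2+r}.$$
They satisfy
\begin{equation}\label{id}
\frac1{a-1}=r(2+r),\qquad\lambda(1+r)=1+(a-1)r^2.
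\end{equation}
By the first identity, $2(a-1)(1-r^2)\geq1$ is equivalent to $3r^2+2r\leq2$, that is, to $\delta^*(a)\geq\sqrt7-2$. Therefore
\begin{equation}\label{crit}
a\geq a_0\iff2(a-1)(1-r^2)\geq1.
\end{equation}

The sets $S_e$ overlap almost completely, so a combination of the $h^e$ might be more concentrated than any single one. The next lemma rules this out, up to a small error, under a condition of the form (\ref{crit}).

\begin{Lemma}\label{lem:conc}
Let $s$ be an integer with $2(s-KB)(1-r^2)\geq KB$. If $f$ lies in the span of the vectors $(\ref{he})$ and $|T|\leq s$, then $\|f_T\|_2^2\leq\Lambda\|f\|_2^2$, where
$$\Lambda=\frac{KB+r^2(s-KB)+5\sqrt{sB}}{B(K+r^2M)}.$$
\end{Lemma}

\begin{Theorem}\label{thm:neg}
Let $a\geq a_0$ and $\varepsilon>0$. There are $k_0$ and $C$, depending only on $a$ and $\varepsilon$, such that for every $k\geq k_0$ some matrix $\Phi$ with at most $Ck$ columns has both of the following properties:

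\emph{i)} $\delta_{ak}<\sqrt{(a-1)/a}+\varepsilon$;

\emph{ii)} no sign-invariant convex penalty recovers all $k$-sparse vectors.
\end{Theorem}

For $a=2$ and small $\varepsilon$ these matrices have $\delta_{2k}<1$, so model (\ref{l0}) does recover every $k$-sparse vector. The theorem also limits (\ref{src}). For $a\geq a_0$, no rule for computing weights from $\Phi$ makes (\ref{src}) sufficient for all matrices and all large $k$ with a fixed $\gamma<1$. For example, the bound $\delta_{2k}<0.8$, which corresponds to $\gamma=3/4$, can only apply to a restricted class of matrices.

\begin{Remark}
The example can be made highly underdetermined. Take its direct sum with an identity matrix to reach any larger $n$. Then multiply on the left by a normalized Gaussian matrix with $O_{a,\varepsilon}(k\log(en/k))$ rows. By the usual net argument \emph{\cite{BDDW}}, with high probability this raises $\delta_{ak}$ by at most $\varepsilon$. The null space only grows, so property \emph{ii)} persists.
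\end{Remark}

\begin{Remark}
Sign invariance cannot be dropped, for an elementary reason. Suppose $\delta_{2k}<1$, and consider the norm whose unit ball is the convex hull of $\mathcal A=\{x:\|x\|_0\leq k,~\|\Phi x\|_2=1\}$. If a convex combination of points of $\mathcal A$ has the same image as some $x\in\mathcal A$, then strict convexity of the Euclidean ball forces each of these points to have image $\Phi x$. Each of them then equals $x$. So this norm recovers all $k$-sparse vectors.
\end{Remark}

\section{Recovery beyond the $\ell_1$ Bound}

Until Theorem \ref{thm:pos} we assume $4/3<a<a_0$. By (\ref{crit}),
\begin{equation}\label{theta}
\theta:=\tfrac18r^2(1-r^2)\left[1-2(a-1)(1-r^2)\right]\in(0,\tfrac18).
\end{equation}
Given $\Phi$ and $k$, put $\bar\delta=\max\{\delta_{ak},\delta^*(a)\}$ and
$$A=I-\frac{\Phi^T\Phi}{1+\bar\delta},\qquad d=(A_{11},\dots,A_{nn})\in[0,1]^n.$$
We first describe the null vectors on which the $\ell_1$ norm fails or nearly fails.

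\begin{Definition}
A pair $(h,S)$ with $h\in\Ker$ and $|S|=k$ is \emph{$\beta$-critical} if $\|h_S\|_1=k$ and $\|h_{S^C}\|_1\leq(1+\beta)k$. It is \emph{$\beta$-rigid} if in addition $\|d\circ h_S\|_1\leq\beta k$. We call $S$ its \emph{head} and $U=\{j\notin S:|h_j|\geq r/2\}$ its \emph{tail}.
\end{Definition}

\begin{Lemma}\label{lem:rigid}
For every $\zeta>0$ there is a $\beta=\beta(\zeta)\in(0,1]$, depending only on $\zeta$ and $a$, such that the following hold whenever $k\geq1/\beta$ and $\delta_{ak}\leq\delta^*(a)+\beta$.

\emph{i)} Every $\beta$-critical pair satisfies $\|h_{S^C}\|_1\geq(1-\zeta)k$ and
$$\|d\circ h_{S^C}\|_1\leq\tfrac23\|d\circ h_S\|_1+\zeta k.$$

\emph{ii)} Every $\beta$-rigid pair satisfies $\big\||h|-\one_S-r\one_U\big\|_1\leq\zeta k$.

\emph{iii)} If $(h,S)$ and $(h',S')$ are $\beta$-rigid and $|S'\cap(S\cup U)|\geq(1-\theta)k$, then $|S'\setminus S|\leq\zeta k$.
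\end{Lemma}

By i), weights computed from the column norms handle the critical pairs that are not rigid. By iii), the heads of rigid pairs form separated clusters, so the gradual exchanges of Section II are impossible. We can therefore give a discount to one head from each cluster. These two corrections yield the next theorem.

\begin{Theorem}\label{thm:pos}
Let $4/3<a<a_0$. There are $\eta,c>0$, depending only on $a$, with the following property. If $k\geq1/\eta$ and
$$\delta_{ak}\leq\sqrt{\frac{a-1}{a}}+\eta,$$
then there is a finite set $\Omega\subset[\frac12,\frac32]^n$ such that the norm $R(x)=\max_{\omega\in\Omega}\|\omega\circ x\|_1$ satisfies
\begin{equation}\label{sharp}R(x+h)\geq R(x)+c\|h\|_1\end{equation}
for all $k$-sparse $x$ and all $h\in\Ker$. In particular, $R$ recovers all $k$-sparse vectors.
\end{Theorem}

\begin{Remark}
This recovery is stable. Let $x$ be arbitrary, let $x'$ be $k$-sparse, and let $\hat x$ solve $(\ref{lR})$ with $b=\Phi x$. The triangle inequality and $(\ref{sharp})$ give $R(x)\geq R(\hat x)\geq R(x)-2R(x-x')+c\|\hat x-x\|_1$. Hence $\|\hat x-x\|_1\leq(3/c)\|x-x'\|_1$.
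\end{Remark}

Together with the known results for $a\leq4/3$, the two theorems give the following classification, which is summarized in TABLE \ref{tab}.

\begin{Corollary}\label{cor}
For $a>0$, we have $\Delta(a)>\delta^*(a)$ if and only if $4/3<a<(5+2\sqrt7)/6$.
\end{Corollary}

\begin{table}[h]
\caption{The threshold $\Delta(a)$ for different orders.\label{tab}}
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c c}\hline
order&threshold&source\\\hline
$0<a\leq4/3$&$\Delta(a)=a/(4-a)$&\cite{CZ,ZL}\\
$4/3<a<a_0$&$\Delta(a)>\sqrt{(a-1)/a}$&Theorem \ref{thm:pos}\\
$a\geq a_0$&$\Delta(a)=\sqrt{(a-1)/a}$&\cite{CZ}, Theorem \ref{thm:neg}\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the orders $a$ at which a sign-invariant convex penalty, fitted to the matrix, can raise the sharp $\ell_1$ bound on $\delta_{ak}$ by a constant. They form the interval $(4/3,a_0)$, which contains no integer. The results concern large $k$, and the $k_0$ of Theorem \ref{thm:neg} is very large. We have not found the value of $\Delta(a)$ inside the interval, or an efficient way to compute the norm of Theorem \ref{thm:pos}. Iterative reweighting uses $b$ to choose its weights and is not covered by our lower bound.

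\section{Appendix}

\pf{Lemma \ref{lem:sys}}
Take the free associative algebra over the field $\mathbb F_M$ on letters $X_0,\dots,X_K$, and set to zero every word with a repeated letter. The remaining words form a finite basis. The elements with constant term $1$ form a finite group $\Gamma$, because elements with constant term $0$ are nilpotent. Let $\Gamma_i$ be the subgroup of elements that do not involve $X_i$, and let $Z_i=\{1+\alpha X_i:\alpha\in\mathbb F_M\}$. Then $Z_i$ is a subgroup of order $M$, $Z_i\cap\Gamma_i=\{1\}$, and $Z_i\subset\Gamma_j$ for $j\neq i$.

Let $V$ consist of all pairs $(i,g\Gamma_i)$ and $\mathcal E$ of all pairs $(i,gZ_i)$, where $0\leq i\leq K$ and $g\in\Gamma$. Call $i$ the color of the pair. For $e=(i,gZ_i)$ put
$$P_e=\{(j,g\Gamma_j):j\neq i\},\quad Q_e=\{(i,gz\Gamma_i):z\in Z_i\}.$$
These sets do not depend on the representative $g$. They are disjoint and have $K$ and $M$ elements. If $v=(j,g\Gamma_j)\in P_e$ and $v'=(i,gz\Gamma_i)\in Q_e$, then (E1) holds with $e'=(j,gzZ_j)$, since $gz\Gamma_l=g\Gamma_l$ for all $l\neq i$.

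The elements of $P_e$ have distinct colors, while those of $Q_{e'}$ share one color. Hence $|P_e\cap Q_{e'}|\leq1$.

Finally, suppose that $Q_e$ and $Q_{e'}$ have two common elements. Then $e=(i,gZ_i)$ and $e'=(i,g'Z_i)$ for the same $i$. Choose the representatives so that the first common element is $(i,g\Gamma_i)=(i,g'\Gamma_i)$. Thus $g'=gy$ with $y\in\Gamma_i$. The second common element gives
$$(1+\alpha X_i)y'=y(1+\alpha'X_i)$$
for some $y'\in\Gamma_i$ and $\alpha,\alpha'\in\mathbb F_M$ with $\alpha\neq0$. Comparing the words without $X_i$ gives $y'=y$, and so $\alpha X_iy=\alpha'yX_i$. Every word on the right ends in $X_i$. A nonempty word $w$ of $y$ would produce the word $X_iw$ on the left, which does not. Hence $y=1$ and $e=e'$.\qed

\pf{Theorem \ref{thm:fail}}
Choose $e$ to maximize $R(\one_{S_e})$, and let $x=(h^e)_{S_e}$. Then $R(x)=R(\one_{S_e})$. Let $y$ be the average of the $KM$ vectors $\one_{S_{e'}}$ obtained from $e$ by the exchanges in (E1). It equals $1-1/K$ on the blocks of $P_e$, $1/M$ on the blocks of $Q_e$, and $0$ elsewhere. By convexity and the choice of $e$, $R(y)\leq R(x)$. Put
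$$\rho=\Big(1-\frac1K+\frac1{rM}\Big)^{-1}<1,\qquad z=x-\frac{\rho}{rM}h^e.$$
Then $z\neq x$, $\Phi z=\Phi x$ and $|z|=\rho y$. Therefore
$$R(z)=R(\rho y)\leq\rho R(x)+(1-\rho)R(0).$$
Since $R$ is even and convex, $R(0)\leq R(x)$, with strict inequality for a norm. Both claims follow.\qed

\pf{Lemma \ref{lem:conc}}
Let $f=\sum_ec_eh^e$ with $\sum_ec_e^2=1$, so that $\|f\|_2^2=B(K+r^2M)$. Choose $e_0$ to maximize $c_e^2$, and write $p=c_{e_0}^2$ and $S=S_{e_0}$. We may assume $c_{e_0}=\sqrt p$. On the block of $v$ we have $f=F+rG$, where
$$F=\sum_{e:\,v\in P_e}c_e\xi_e,\qquad G=\sum_{e:\,v\in Q_e}c_e\xi_e.$$
Let $\E_v$ denote the average over this block. Under $\E_v$ the $\xi_e$ are independent random signs, and $F$ and $G$ are independent. Put $\alpha_v=\E_vF^2$, $\beta_v=\E_vG^2$ and
$$\sigma_v=\sum_{e\neq e':\,v\in Q_e\cap Q_{e'}}c_e^2c_{e'}^2,$$
where the sum is over ordered pairs. Property (E2) gives
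\begin{equation}\label{thin}
\sum_v\alpha_v\beta_v\leq1,\qquad\sum_v\sigma_v\leq1,\qquad\sum_{v\in P_{e_0}}\beta_v\leq1.
\end{equation}

We first remove $G$. Define $t_v=\beta_v$ for $v\in P_{e_0}$, and $t_v=(\beta_v-p)_+$ otherwise. From $\beta_v^2\leq p\beta_v+\sigma_v$ we get $(\beta_v-p)_+^2\leq\sigma_v$. Hence $\sum_vt_v^2\leq2$ by (\ref{thin}). At every coordinate,
$$f^2\leq F^2+r^2p\,\one_{S^C}+\psi,$$
where $\psi=2rFG+r^2(G^2-\beta_v)+r^2t_v$. We have $\E_v(FG)^2=\alpha_v\beta_v$ and $\E_v(G^2-\beta_v)^2=2\sigma_v$. So (\ref{thin}) yields
$$\|\psi\|_2\leq(2+2\sqrt2)\sqrt B\leq5\sqrt B,$$
and thus $\sum_T\psi\leq5\sqrt{sB}$. Moreover $\|F\|_2^2=KB$ and $|T\setminus S|\leq s-KB+|S\setminus T|$. It follows that
\begin{align}
\|f_T\|_2^2\leq{}&KB+r^2p(s-KB)+5\sqrt{sB}\nonumber\\
&+\sum_{S\setminus T}(r^2p-F^2).\label{fT}
\end{align}

It remains to bound the last sum. On a block of $S$ write $\xi_{e_0}F=\sqrt p-Y$. Then $Y$ is symmetric and $\E_vY^2\leq1-p$. If $Y\leq0$, then $F^2\geq p\geq r^2p$. For every $Y$,
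$$r^2p-F^2=\frac{r^2Y^2-\big(Y-(1-r^2)\sqrt p\big)^2}{1-r^2}.$$
Hence $(r^2p-F^2)_+\leq r^2Y_+^2/(1-r^2)$. By symmetry $\E_vY_+^2\leq(1-p)/2$. The last sum in (\ref{fT}) is therefore at most
$$\frac{KBr^2(1-p)}{2(1-r^2)}\leq r^2(1-p)(s-KB),$$
where we used the hypothesis on $s$. Substituting this into (\ref{fT}) proves the lemma.\qed

\pf{Theorem \ref{thm:neg}}
Fix a prime $M$, let $K=\lfloor rM\rfloor+1$, and take the system of Lemma \ref{lem:sys}. For large $k$ put $L=\lfloor k/(K2^{|\mathcal E|})\rfloor$ and $s=\lceil ak\rceil$. Then $KB\leq k$, $KB/k\to1$ and $n=|V|B\leq|V|k$. Since $s-KB\geq(a-1)KB$, Lemma \ref{lem:conc} applies by (\ref{crit}). By (\ref{id}),
$$\lim_{M\to\infty}\lim_{k\to\infty}\Lambda=\frac{1+(a-1)r^2}{1+r}=\lambda<1.$$

Let $\Pi$ be the orthogonal projection onto the span of the $h^e$. Choose $\Phi$ with $n-|\mathcal E|$ rows such that
\begin{equation}\label{Phi}\Phi^T\Phi=\frac2{2-\Lambda}(I-\Pi).\end{equation}
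If $z$ is $s$-sparse, Lemma \ref{lem:conc} gives $\langle f,z\rangle\leq\sqrt\Lambda\|f\|_2\|z\|_2$ for every $f$ in the range of $\Pi$. Thus $\|\Pi z\|_2^2\leq\Lambda\|z\|_2^2$, and so $\delta_s\leq\Lambda/(2-\Lambda)$. As $\lambda/(2-\lambda)=\delta^*(a)$, property i) holds once $M$, and then $k$, is large enough. Property ii) follows from Theorem \ref{thm:fail}.\qed

\vspace{3mm}
We prove Lemma \ref{lem:rigid} by considering sequences of matrices, of arbitrary sizes, along which $k\to\infty$ and $\bar\delta\to\delta^*(a)$. All vectors and sets vary along the sequence, and $o(\cdot)$ and $O(\cdot)$ refer to it. Let $s=\lceil ak\rceil$ and $\bar\lambda=2\bar\delta/(1+\bar\delta)=\lambda+o(1)$. We have $Ah=h$ for $h\in\Ker$, and
\begin{equation}\label{Arip}0\leq z^TAz\leq\bar\lambda\|z\|_2^2\quad\text{if }\|z\|_0\leq s.\end{equation}
For $q\in[0,1]^n$ and $z$ supported in the support of $q$, define
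$$N(z,q)=\sum_j\frac{z_j^2}{q_j},\quad\Psi(z,q)=z^TAz+\sum_jd_j\frac{1-q_j}{q_j}z_j^2,$$
where the sums run over the support of $q$. Note that $z^TAz\leq\Psi(z,q)$.

The next lemma is a sampling version of the sparse decomposition argument in \cite{CZ}. Step 1 below repeats the computation of \cite{CZ} in this form, in order to extract its case of equality.

\begin{Lemma}\label{lem:samp}
If $\sum_jq_j\leq ak+o(k)$, then
$$-o(1)N(z,q)\leq\Psi(z,q)\leq(\lambda+o(1))N(z,q).$$
\end{Lemma}

\pf{Lemma \ref{lem:samp}}
Let $D=A-(\bar\lambda/2)I$. We claim that every $y$ supported in a set of $\ell$ elements satisfies
\begin{equation}\label{over}
|y^TDy|\leq\frac{\bar\lambda}2\Big(1+\frac{2(\ell-s)_+}{s-1}\Big)\|y\|_2^2.
\end{equation}
For $\ell\leq s$ this is (\ref{Arip}). For $\ell>s$, let $T$ be a uniformly random $s$-element subset of that set, and put $\pi=(s-1)/(\ell-1)$. Then
$$\frac\ell s\,\E\big[(y_T)^TDy_T\big]=\pi\,y^TDy+(1-\pi)\sum_jD_{jj}y_j^2.$$
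The left side and the last sum are both at most $(\bar\lambda/2)\|y\|_2^2$ in absolute value. This gives (\ref{over}).

Now let $\chi_j$ be independent Bernoulli variables with means $q_j$. Put $y_j=\chi_jz_j/q_j$ on the support of $q$, and $\ell=\sum_j\chi_j$. Then $\E\|y\|_2^2=N(z,q)$ and $\E\,y^TAy=\Psi(z,q)$. Conditionally on $\chi_j=1$, the variable $\ell$ has mean at most $s+o(k)$ and variance $O(k)$, uniformly in $j$. Hence $\E[(\ell-s)_+\|y\|_2^2]=o(k)N(z,q)$. Taking expectations in (\ref{over}) finishes the proof.\qed

\pf{Lemma \ref{lem:rigid}}
Suppose the lemma fails for some $\zeta$. Letting $\beta\to0$, we get a sequence as above along which one fixed item fails. Its pairs satisfy
\begin{equation}\label{seq}\|h_S\|_1=k+o(k),\qquad\|h_{S^C}\|_1\leq k+o(k).\end{equation}
For items ii) and iii) they also satisfy $\|d\circ h_S\|_1=o(k)$. We show that each item in fact holds far enough along the sequence. Changing the signs of columns affects neither $\delta_{ak}$ nor $d$, so we assume $h\geq0$. Write $x=h_S$ and $u=h_{S^C}$.

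\emph{Step 1: the head is flat.} Assume for now that $\|u\|_\infty\leq11/10$. Since $a-1<0.72$, we have
\begin{equation}\label{room}\tfrac54(a-1)\|u\|_\infty<1.\end{equation}
Put $q=\one_S+(a-1)u$ and $z_\pm=h\pm(1+r)x$, that is,
$$z_+=u+(2+r)x,\qquad z_-=u-rx.$$
Write $N_\pm=N(z_\pm,q)$ and $\Psi_\pm=\Psi(z_\pm,q)$. The sums involving $d$ in $\Psi_+$ and $\Psi_-$ coincide, because $q=1$ on $S$. Hence
$$\Psi_+-\Psi_-=4(1+r)x^TAh=4(1+r)\|x\|_2^2.$$
By (\ref{id}), $\lambda N_+=2(2+r)\|x\|_2^2+2r\|u\|_1$. Therefore
$$(\lambda N_+-\Psi_+)+\Psi_-=2r\big(\|u\|_1-\|x\|_2^2\big).$$
We have $\|x\|_2^2\geq\|x\|_1^2/k=k+o(k)$, so $N_\pm=O(\|x\|_2^2)$. By Lemma \ref{lem:samp}, each of the two terms on the left is at least $-o(\|x\|_2^2)$. Together with (\ref{seq}), this forces $\|x\|_2^2=k+o(k)$ and
\begin{gather}
\|u\|_1=k+o(k),\qquad\|x-\one_S\|_2^2=o(k),\label{flat}\\
\Psi_-=o(k),\qquad\Psi_+=\lambda N_++o(k).\label{tight}
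\end{gather}

\emph{Step 2: the assumption on $\|u\|_\infty$ is harmless.} Let $S^*$ index the $k$ largest entries of $h$. Step 1 applies to the pair $(kh/\|h_{S^*}\|_1,S^*)$. It gives
$$\|h_S\|_1\leq\|h_{S^*}\|_1=(\tfrac12+o(1))\|h\|_1\leq k+o(k),$$
so the scaling factor tends to $1$. Consequently $\|h_{S^*}-\one_{S^*}\|_2^2=o(k)$, and the entries outside $S^*$ are at most $1+o(1)$. Thus only $o(k)$ entries of $h$ exceed $11/10$, and any $o(k)$ entries have sum $o(k)$.

Exchange $o(k)$ elements of $S$ so that it contains all entries above $11/10$. This preserves (\ref{seq}). It changes $\|d\circ h_S\|_1$ and every quantity in i)--iii) by $o(k)$. So we may assume (\ref{room})--(\ref{tight}) for every pair under consideration.

\emph{Step 3: item i).} The first inequality follows from (\ref{flat}). For the second, let $q'=\frac34\one_S+\frac54(a-1)u$. Then $q'\in[0,1]^n$ by (\ref{room}), and $\sum_jq'_j\leq ak+o(k)$ because $a<2$. Lemma \ref{lem:samp} gives
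$$-o(k)\leq\Psi(z_-,q')=\Psi_-+\frac{r^2}3\sum_id_ix_i^2-\frac{\|d\circ u\|_1}{5(a-1)}.$$
By (\ref{flat}), $\sum_id_ix_i^2=\|d\circ x\|_1+o(k)$. Also $(a-1)r^2=r/(2+r)<1/3$. Using (\ref{tight}), we obtain
$$\|d\circ u\|_1\leq\tfrac59\|d\circ x\|_1+o(k).$$

\emph{Step 4: item ii).} From now on $\|d\circ x\|_1=o(k)$, so Step 3 gives $\|d\circ h\|_1=o(k)$. Call a sequence of vectors $z$ \emph{tame} if
$$\|z\|_1+\|z\|_2^2=O(k),\qquad\|d\circ z\|_1=o(k).$$
Tame sequences form a linear space. It contains every $z$ with $|z|\leq|h|$.

For tame $z$, apply Lemma \ref{lem:samp} with probabilities $\min\{1,c_0|z_j|\}$, where the constant $c_0>0$ is so small that they sum to at most $ak$. Then $N=O(k)$, and the sum involving $d$ is at most $\|d\circ z\|_1/c_0$. Hence
\begin{equation}\label{psd}z^TAz\geq-o(k)\quad\text{for every tame }z.\end{equation}
Let $f\in\Ker$ be tame. Apply (\ref{psd}) to $z+tf$ for fixed $t$ of either sign, and then let $t\to0$. Since $Af=f$, this shows that
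\begin{equation}\label{orth}
z\text{ tame},~z^TAz\leq o(k)~\Longrightarrow~\langle f,z\rangle=o(k).
\end{equation}

We use (\ref{orth}) twice. First, $z_-^TAz_-\leq\Psi_-=o(k)$, and therefore
\begin{equation}\label{mean}\langle f,u\rangle=r\langle f,x\rangle+o(k).\end{equation}
Second, let $w$ satisfy $|w|\leq u/4$ and $\sum_jw_j=0$. By (\ref{room}), Lemma \ref{lem:samp} applies to the two pairs $(z_+\pm w,\,q\pm(a-1)w)$, and both have $N=N_+$. Averaging the two upper bounds gives
$$z_+^TAz_++w^TAw\leq\lambda N_++o(k).$$
On the other hand, by (\ref{tight}),
$$z_+^TAz_+\geq\Psi_+-\frac{\|d\circ u\|_1}{a-1}=\lambda N_++o(k).$$
So $w^TAw\leq o(k)$, and $\langle f,w\rangle=o(k)$ by (\ref{orth}).

Let $\nu$ be a median of the numbers $f_j$ with respect to the weights $u_j$. There are $\sigma_j\in[-1,1]$ with $\sum_ju_j\sigma_j=0$ and $\sigma_j=\mathrm{sign}(f_j-\nu)$ whenever $f_j\neq\nu$. The choice $w=u\circ\sigma/4$ gives $\sum_ju_j|f_j-\nu|=o(k)$. By (\ref{flat}) and (\ref{mean}), $\nu=r\bar f+o(1)$, where $\bar f=k^{-1}\sum_{i\in S}f_i$. Thus every tame $f\in\Ker$ satisfies
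\begin{equation}\label{const}\sum_ju_j\,|f_j-r\bar f|=o(k).\end{equation}

Taking $f=h$ yields $\sum_ju_j|u_j-r|=o(k)$. By the definition of $U$, we have $|u_j-r(\one_U)_j|\leq(2/r)u_j|u_j-r|$ for every $j$. Put $g=\one_S+r\one_U$. Using (\ref{flat}) and the boundedness of $u$, we conclude that
\begin{equation}\label{shape}
\|h-g\|_1+\|h-g\|_2^2=o(k),\qquad|U|=k/r+o(k).
\end{equation}

\emph{Step 5: item iii).} Suppose that a second rigid pair $(h',S')$ for the same matrix satisfies
$$|S'\cap(S\cup U)|\geq(1-\theta)k-o(k),\quad|S'\setminus S|\geq\zeta k-o(k).$$
The previous steps apply to $h'$ up to signs. So $h'$ is tame, and it is approximated as in (\ref{shape}) by a vector $g'$ with $|g'|=\one_{S'}+r\one_{U'}$. Pass to a subsequence along which $k^{-1}\sum_{i\in S}g'_i$ converges to some $\tau$. Then $|\tau|\leq1-(1-r)\zeta<1$. Applying (\ref{const}) to $f=h'$ gives
$$\sum_{j\in U}|g'_j-r\tau|=o(k).$$
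The entries of $g'$ lie in $\{0,\pm r,\pm1\}$, and $|r\tau|<r$. Hence $\tau=0$, and $g'$ vanishes at all but $o(k)$ points of $U$. It follows that
$$\langle h,h'\rangle=o(k),\qquad|S\cap S'|\geq(1-\theta)k-o(k).$$
Let $S_\pm=\{i\in S:g'_i=\pm1\}$. Then $|S_+|+|S_-|=|S\cap S'|$. Since $\tau=0$, we also have $|S_+|-|S_-|\geq-\theta k-o(k)$. Thus $|S_+|\geq(\frac12-\theta)k-o(k)$.

Form $T$ from $(\frac12-\theta)k+o(k)$ points of $S_+$ and $(a-\frac12)k+o(k)$ points of $U$ at which $g'=0$. There are enough of the latter, because
$$1/r=a-1+\sqrt{a(a-1)}>a-\tfrac12.$$
Eventually $|T|\leq s$. Put $y=1-r^2$ and $f=h+yh'\in\Ker$. By (\ref{psd}) and (\ref{Arip}),
\begin{align*}
-o(k)&\leq(f_T-\lambda f)^TA(f_T-\lambda f)\\
&\leq\lambda\big(\lambda\|f\|_2^2-\|f_T\|_2^2\big)+o(k).
\end{align*}
However, by (\ref{id}) and (\ref{shape}),
\begin{align*}
\lambda\|f\|_2^2/k&\to\big(1+(a-1)r^2\big)(1+y^2),\\
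\|f_T\|_2^2/k&\to(\tfrac12-\theta)(1+y)^2+(a-\tfrac12)r^2.
\end{align*}
By (\ref{theta}), the second limit minus the first equals
$$\frac{r^2y}2\big[1-2(a-1)y\big]-\theta(1+y)^2=\theta\big[4-(1+y)^2\big].$$
This is positive, which is a contradiction.\qed

\pf{Theorem \ref{thm:pos}}
With $\beta(\cdot)$ from Lemma \ref{lem:rigid}, define in turn
\begin{gather*}
\zeta_1=\theta/14,\quad\beta_1=\beta(\zeta_1),\quad\mu=\beta_1/18,\\
\zeta_2=\mu\theta/4,\quad\beta_2=\min\{\beta_1,\beta(\zeta_2)\},\quad\kappa=\beta_2/12,\\
\eta=\min\{\beta_2,\beta(\kappa\zeta_2/2)\},\quad c=\kappa\zeta_2/6.
\end{gather*}
The quantity $|H\setminus H'|$ is a metric on $k$-element sets. Let $\mathcal H$ be a maximal family, possibly empty, of heads of $\beta_1$-rigid pairs with mutual distances greater than $2\zeta_1k$. Define the polytope
$$W=\Big\{w\in[0,1]^n:\sum_{i\in H}w_i\leq(1-\theta)k~\text{ for all }H\in\mathcal H\Big\}.$$
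Put $R_0(x)=\max_{w\in W}\|w\circ x\|_1$ and
$$R(x)=\sum_i(1-\kappa d_i)|x_i|+\kappa\mu R_0(x).$$
This norm has the stated form, with one weight vector for each vertex of $W$.

Let $x$ be supported in $S$ with $|S|=k$, and let $0\neq h\in\Ker$. By the triangle inequality,
\begin{equation}\label{three}R(x+h)-R(x)\geq J_1+\kappa J_2+\kappa\mu J_3,\end{equation}
where
\begin{align*}
J_1&=\|h_{S^C}\|_1-\|h_S\|_1,\\
J_2&=\|d\circ h_S\|_1-\|d\circ h_{S^C}\|_1,\\
J_3&=R_0(x+h)-R_0(x).
\end{align*}
Both $J_2$ and $J_3$ are at least $-\|h\|_1$. If $\|h_{S^C}\|_1>(1+\beta_2)\|h_S\|_1$, then $J_1\geq\beta_2\|h\|_1/3=4\kappa\|h\|_1$, and (\ref{sharp}) follows.

Otherwise, rescale $x$ and $h$ by a common factor so that $\|h_S\|_1=k$. Then $(h,S)$ is $\beta_2$-critical and $\|h\|_1\leq3k$. If $J_1<0$, the pair is $\beta$-critical for every $\beta>0$. So Lemma \ref{lem:rigid} i) and the choice of $\eta$ give $J_1\geq-\kappa\zeta_2k/2$ in all cases. By (\ref{three}), it now suffices to prove
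\begin{equation}\label{goal}J_2+\mu J_3\geq\zeta_2k.\end{equation}
Lemma \ref{lem:rigid} i) also gives $J_2\geq\frac13\|d\circ h_S\|_1-\zeta_2k$.

If $(h,S)$ is not $\beta_1$-rigid, then
$$J_2+\mu J_3\geq(\beta_1/3-\zeta_2-3\mu)k=(3\mu-\zeta_2)k\geq\zeta_2k.$$

Suppose finally that $(h,S)$ is $\beta_1$-rigid, with tail $U$. Since $J_2\geq-\zeta_2k$, inequality (\ref{goal}) will follow from $J_3\geq\theta k/2$. Choose $w\in W$ supported in $S$ with $R_0(x)=\|w\circ x\|_1$. By maximality, some $H\in\mathcal H$ lies within distance $2\zeta_1k$ of $S$. Hence $\sum_iw_i\leq(1-\theta+2\zeta_1)k$, and Lemma \ref{lem:rigid} ii) gives
\begin{equation}\label{head}\|w\circ h\|_1\leq(1-\theta+3\zeta_1)k.\end{equation}

By Lemma \ref{lem:rigid} iii), any $H\in\mathcal H$ with $|H\cap(S\cup U)|\geq(1-\theta)k$ lies within distance $\zeta_1k$ of $S$. So there is at most one such set. Call it $H_1$, and put $H_1=\emptyset$ if there is none. The vector $w'=w+\one_{U\setminus H_1}$ belongs to $W$. Indeed, it agrees with $w$ on $H_1$, and every other member of $\mathcal H$ meets its support in fewer than $(1-\theta)k$ points.

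Items i) and ii) give $r|U|\geq(1-2\zeta_1)k$. Also $|U\cap H_1|\leq|H_1\setminus S|\leq\zeta_1k$. Using ii) once more,
$$\|h_{U\setminus H_1}\|_1\geq r|U\setminus H_1|-\zeta_1k\geq(1-4\zeta_1)k.$$
Combining this with (\ref{head}), we get
\begin{align*}
J_3&\geq\|w'\circ(x+h)\|_1-\|w\circ x\|_1\\
&\geq\|h_{U\setminus H_1}\|_1-\|w\circ h\|_1\\
&\geq(\theta-7\zeta_1)k=\theta k/2.
\end{align*}
This proves (\ref{goal}) and the theorem.\qed

\pf{Corollary \ref{cor}}
The results of \cite{CZ,ZL} quoted in Section I give $\Delta(a)\geq\delta^*(a)$. Theorems \ref{thm:neg} and \ref{thm:pos} settle $a>4/3$. For $a\leq4/3$ we recall the standard example; see \cite{CZ}. Let $n=2k$ and $s=\lceil ak\rceil$. In (\ref{Phi}), take $\Pi$ to be the projection onto the all-ones vector and $\Lambda=s/(2k)$. Then $\delta_s\leq s/(4k-s)\to a/(4-a)$. For $|S|=k$, the $k$-sparse vectors $\one_S$ and $-\one_{S^C}$ have the same image, so no penalty recovers both.\qed

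\end{document}
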